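# Relative Loss Bounds for Multidimensional Regression from a Single Taylor Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kivinen and Warmuth's relative loss bounds for on-line generalized linear regression with multidimensional outputs. For all trials at once, we move the parameters along the update and the linear activations toward those of a fixed comparison predictor. The first-order effects of the two motions cancel, so the bounds follow from one Taylor expansion of a function of one real variable. The proof needs no auxiliary lemma, three-point identity, convex conjugate, or intermediate bound for linear losses. It gives the original theorem with its original learning rates and constants, including for noninvertible transfer and parameterization functions. A closer look at the same expansion halves the additive terms in both bounds.

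**Keywords:** on-line prediction, relative loss bounds, matching loss, mirror descent

## 1. Introduction

In on-line regression, a learner receives an input $x_t\in\mathbf R^n$, makes a prediction $\hat y_t\in\mathbf R^k$, and is then told the desired output $y_t$. A generalized linear model predicts with $\hat y_t=\phi(\Omega_tx_t)$, where $\Omega_t$ is a weight matrix and $\phi$ is a *transfer function*. A *relative loss bound* compares the learner's total loss with that of a fixed weight matrix, without statistical assumptions on the examples.

Kivinen and Warmuth (2001) studied the *general additive algorithm*, a form of what is now called on-line mirror descent. It updates a parameter matrix $\Theta_t$ additively and obtains its weights as $\Omega_t=\psi(\Theta_t)$ through a *parameterization function* $\psi$. Their main result, Theorem 3 of their paper, has two parts. With one learning rate, the algorithm's loss is at most twice that of any fixed predictor, plus a divergence term. With a tuned rate, the excess over that predictor grows only as the square root of a known bound on its loss.

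The original proof goes through four preliminary results. A three-point identity for divergences (their Proposition 1) and a linearization of the loss give a decomposition of the total loss (Lemma 4, following Warmuth & Jagota, 1997). A mean value formula (Proposition 2) then bounds the error terms in this decomposition (Lemma 5). The tuned bound requires a further calculation, which is left to the reader.

Later work has shortened and generalized this argument; see Cesa-Bianchi and Lugosi (2006, Chapter 11), Bansal and Gupta (2017), and Orabona (2019). The shortest route we know has the following steps.

1. Bound the regret for linear losses. Kakade, Shalev-Shwartz, and Tewari (2012) do this with the Fenchel–Young inequality and an induction using the smoothness of a conjugate function.
2. Transfer the bound to convex losses by linearization.
3. Bound the squared gradients by the losses, rearrange, and tune (Shalev-Shwartz, 2007; Srebro, Sridharan, & Tewari, 2010).

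In both routes, the linearized regret is estimated from above and from below, and then eliminated. Here we instead write down one function $F$ on $[0,1]$ whose increment $F(1)-F(0)$ is the quantity to be bounded. The update rule says that $F'(0)=0$, and the hypotheses of the theorem are an upper bound on $F''$. What remains is to substitute the learning rates.

Several ingredients are inherited. The divergence used to measure progress, and the comparison of squared error with matching loss, are Kivinen and Warmuth's. Second-order expansions of a potential also drive the analysis of Grove, Littlestone, and Schuurmans (2001). Warmuth and Jagota (1997) and Kwon and Mertikopoulos (2014) compare the discrete updates with a continuous motion of the parameters. Our contribution is to move the parameters and the activations together, which we have not seen done elsewhere. This simplifies the derivation; the inequality it produces is the known one.

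Sections 2 and 3 define the losses and the algorithm. Section 4 contains the theorem and its complete proof. Appendix A, which is not needed for that proof, improves the constants.

## 2. Matching losses and divergences

Let $\phi:\mathbf R^k\to\mathbf R^k$ be continuously differentiable, with $\phi=\nabla P_\phi$ for a convex function $P_\phi$. Its *matching divergence* is

$$\Delta_\phi(a,a')=P_\phi(a)-P_\phi(a')-(a-a')\cdot\phi(a'). \tag{1}$$

By convexity, it is nonnegative. The *matching loss* is given on the range $V_\phi$ of $\phi$ by

$$L_\phi(\phi(a'),\phi(a))=\Delta_\phi(a,a').$$

Like Kivinen and Warmuth, we assume that this loss is well defined and has been extended by continuity to the closure $\overline{V_\phi}$. We do not assume that $\phi$ is invertible.

Written out, the definition says that

$$L_\phi(y,\phi(a))=P_\phi(a)-y\cdot a+C(y), \tag{2}$$

where $C(y)$ does not depend on $a$. This form persists for $y\in\overline{V_\phi}$ by taking limits. If $C(y)=\infty$ for a desired output on the boundary, every fixed predictor has infinite loss and there is nothing to prove. We therefore take $C(y)$ to be finite. Thus the loss is convex in $a$, with gradient $\phi(a)-y$.

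*Example 1.* The identity function has the matching loss $\|y-\hat y\|_2^2/2$. The softmax function has the potential $\ln\sum_j e^{a_j}$, and its matching loss is the relative entropy $\sum_jy_j\ln(y_j/\hat y_j)$.

## 3. The general additive algorithm

Let $\psi:\mathbf R^n\to\mathbf R^n$ also be the continuously differentiable gradient of a convex function. Write $\mathrm D\psi$ for its Jacobian, and define $\Delta_\psi$ as in (1). For a matrix $\Theta\in\mathbf R^{k\times n}$ with rows $\theta_j$, let $\psi(\Theta)$ have the rows $\psi(\theta_j)$, and put

$$\Delta_\psi(\Theta,\Theta^*)=\sum_{j=1}^k\Delta_\psi(\theta_j,\theta_j^*).$$

The algorithm $\mathrm{GA}(\psi,\phi,\Theta_1,\eta)$ has an initial matrix $\Theta_1$ and a learning rate $\eta>0$. On a trial sequence $S=((x_1,y_1),\dots,(x_\ell,y_\ell))$, it computes at trial $t$ the linear activation, prediction, error, and new parameters by

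$$\hat a_t=\psi(\Theta_t)x_t,\qquad \hat y_t=\phi(\hat a_t),\qquad e_t=y_t-\hat y_t,\qquad \Theta_{t+1}=\Theta_t+\eta\,e_tx_t^{\mathrm T}.$$

Taking $\psi$ to be the identity gives gradient descent. Taking it to be the softmax gives the exponentiated gradient algorithm (Kivinen & Warmuth, 1997).

## 4. Relative loss bounds

Fix a comparison matrix $\Theta^*\in\mathbf R^{k\times n}$, with activations $a_t^*=\psi(\Theta^*)x_t$. We wish to compare the total losses

$$M=\sum_{t=1}^\ell L_\phi(y_t,\hat y_t)\qquad\text{and}\qquad M^*=\sum_{t=1}^\ell L_\phi(y_t,\phi(a_t^*)).$$

The bounds involve constants $b,c>0$ such that

$$x_t^{\mathrm T}\mathrm D\psi(\theta)\,x_t\le b\qquad\text{for all $t$ and all }\theta\in\mathbf R^n, \tag{3}$$

$$\|y-y'\|_2^2\le 2c\,L_\phi(y,y')\qquad\text{for all }y,y'\in\overline{V_\phi}. \tag{4}$$

In Kivinen and Warmuth's notation, $M=\mathrm{Loss}_\phi(\mathrm{GA}(\psi,\phi,\Theta_1,\eta),S)$ and $M^*=\mathrm{Loss}_\phi(\psi(\Theta^*),S)$. Conditions (3) and (4) are their $b\ge b_{\mathcal X,\psi}$ and $c\ge c_\phi$.

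*Example 2.* If $\psi$ is the identity, we can take $b=\max_t\|x_t\|_2^2$. If $\psi$ is the softmax, the left side of (3) is the variance of a randomly chosen component of $x_t$, so we can take $b=\max_t\|x_t\|_\infty^2$. If $\phi$ is the identity, we can take $c=1$.

**Theorem 1** (Kivinen & Warmuth, 2001, Theorem 3). *Assume (3) and (4), and let $y_t\in\overline{V_\phi}$ for all $t$. Let $\Theta_1$ and $\Theta^*$ be arbitrary. With the learning rate $\eta=1/(2bc)$,*

$$M\le 2M^*+4bc\,\Delta_\psi(\Theta_1,\Theta^*). \tag{5}$$

*If $M^*\le K$ and $\Delta_\psi(\Theta_1,\Theta^*)\le R$, where $K,R>0$, then with the learning rate*

$$\eta=\frac{\sqrt{(bcR)^2+KbcR}-bcR}{Kbc} \tag{6}$$

*we have*

$$M\le M^*+2\sqrt{KbcR}+4bcR. \tag{7}$$

Before the proof, consider two motions that start from the algorithm's state at trial $t$. Moving the parameters from $\Theta_t$ to $\Theta_{t+1}$ changes their divergence from $\Theta^*$, and these changes telescope over the trials. Moving the activation from $\hat a_t$ to $a_t^*$ turns the algorithm's loss into the comparison loss. Up to the factor $\eta$, the two quantities start to change at the same rate, so we subtract one from the other.

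**Proof of Theorem 1.** For $0\le s\le1$, let $F(s)=\sum_t\bigl(u_t(s)-v_t(s)\bigr)$, where

$$u_t(s)=\frac1\eta\,\Delta_\psi\bigl(\Theta_t+s\eta\,e_tx_t^{\mathrm T},\,\Theta^*\bigr),\qquad v_t(s)=L_\phi\bigl(y_t,\,\phi(\hat a_t+s(a_t^*-\hat a_t))\bigr).$$

Differentiating (1) and (2) gives

$$u_t'(0)=e_t\cdot\bigl(\psi(\Theta_t)-\psi(\Theta^*)\bigr)x_t=(\hat y_t-y_t)\cdot(a_t^*-\hat a_t)=v_t'(0),$$

so $F'(0)=0$. Each $v_t$ is convex, and by (3) and (4),

$$u_t''(s)=\eta\sum_{j=1}^k e_{t,j}^2\;x_t^{\mathrm T}\mathrm D\psi(\theta_{t,j}+s\eta e_{t,j}x_t)\,x_t\le\eta b\|e_t\|_2^2\le2\eta bc\,L_\phi(y_t,\hat y_t). \tag{8}$$

Hence $F''\le2\eta bcM$. The divergences in $F(1)-F(0)$ telescope and the last one is nonnegative, so Taylor's theorem gives

$$M-M^*-\frac1\eta\Delta_\psi(\Theta_1,\Theta^*)\;\le\;F(1)-F(0)\;\le\;\eta bc\,M. \tag{9}$$

For $\eta=1/(2bc)$, this is (5).

For the rate (6), put $A=bcR$ and $B=\sqrt{A^2+KA}$, so that $\eta bc=(B-A)/K=A/(A+B)$. Then (9) gives

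$$\frac{B}{A+B}\,(M-M^*)\le\eta bcK+\frac R\eta=(B-A)+(A+B)=2B.$$

Thus $M-M^*\le2A+2B\le4A+2\sqrt{KA}$, which is (7). □

We close by relating this proof to the earlier ones. If each $u_t$ and $v_t$ is expanded separately, the familiar steps reappear. The common slope $u_t'(0)=v_t'(0)$ is the negative of the linearized regret at trial $t$. The expansion of $v_t$ is the linearization of the loss. The expansion of $u_t$ does the combined work of the three-point identity and the mean value formula. The two approaches therefore rest on the same analytic facts. By forming $F$ first, we cancel the linear terms before estimating anything, so they never have to be bounded and the remainders never have to be identified as divergences.

## Appendix A: Sharper constants

The proof above discards the curvature of $v_t$. Keeping such a term to offset squared gradients is a known device. It is used by Yan, Zhao, and Zhou (2024) and, in the form closest to ours, by Gao, He, and Udell (2026). Here it gives the following.

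**Proposition 2.** *Assume (3) and (4), let $y_t\in\overline{V_\phi}$ for all $t$, and let $r=\eta bc\in(0,1)$. Then*

$$M\le\frac{M^*}{1-r}+\frac1\eta\Delta_\psi(\Theta_1,\Theta^*). \tag{10}$$

*In particular, (5) and (7) hold, at the same learning rates, with the coefficient $4$ replaced by $2$.*

**Proof:** Write $y_t^*=\phi(a_t^*)$. By (1) and (2),

$$v_t(1)-v_t(0)-v_t'(0)=\Delta_\phi(a_t^*,\hat a_t)=L_\phi(\hat y_t,y_t^*).$$

Convexity of the squared norm gives

$$\|e_t\|_2^2\le\frac{\|y_t^*-\hat y_t\|_2^2}{r}+\frac{\|y_t-y_t^*\|_2^2}{1-r}.$$

Together with (4) and the first inequality in (8), this yields

$$u_t(1)-u_t(0)-u_t'(0)\le\frac{\eta b}2\|e_t\|_2^2\le L_\phi(\hat y_t,y_t^*)+\frac r{1-r}L_\phi(y_t,y_t^*).$$

Subtracting and summing over $t$, we get $F(1)-F(0)\le rM^*/(1-r)$. The left inequality in (9) now proves (10).

For $r=1/2$, the right side of (10) is $2M^*+2bc\,\Delta_\psi(\Theta_1,\Theta^*)$. For the rate (6), we have $r/(1-r)=A/B$ and $\sqrt{KA}\le B\le A+\sqrt{KA}$. Therefore

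$$M-M^*\le KA/B+A+B\le2\sqrt{KA}+2A.\qquad\square$$

Choosing instead $r=\sqrt A/(\sqrt A+\sqrt K)$ in (10) gives

$$M\le M^*+2\sqrt{KbcR}+bcR.$$

For gradient descent with the square loss, a bound of this form is due to Cesa-Bianchi, Long, and Warmuth (1996).

*Example 3.* Equality can hold in (10) for every $r\in(0,1)$. Take $n=k=\ell=1$, let $\phi$ and $\psi$ be the identity, and set $x_1=y_1=1$, $b=c=1$, $\Theta_1=0$, and $\Theta^*=\eta=r$. Then $M=1/2$, and the right side of (10) is $(1-r)/2+r/2$.

## References

Bansal, N. & Gupta, A. (2017). Potential-function proofs for first-order methods. arXiv:1712.04581.

Cesa-Bianchi, N., Long, P. M., & Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks, 7*, 604–619.

Cesa-Bianchi, N. & Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

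Gao, W., He, C., & Udell, M. (2026). Small gradient norm regret for online convex optimization. arXiv:2601.13519.

Grove, A. J., Littlestone, N., & Schuurmans, D. (2001). General convergence results for linear discriminant updates. *Machine Learning, 43*, 173–210.

Kakade, S. M., Shalev-Shwartz, S., & Tewari, A. (2012). Regularization techniques for learning with matrices. *Journal of Machine Learning Research, 13*, 1865–1890.

Kivinen, J. & Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation, 132*, 1–63.

Kivinen, J. & Warmuth, M. K. (2001). Relative loss bounds for multidimensional regression problems. *Machine Learning, 45*, 301–329.

Kwon, J. & Mertikopoulos, P. (2014). A continuous-time approach to online optimization. arXiv:1401.6956.

Orabona, F. (2019). A modern introduction to online learning. arXiv:1912.13213.

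Shalev-Shwartz, S. (2007). Online learning: Theory, algorithms, and applications. Ph.D. Thesis, The Hebrew University of Jerusalem.

Srebro, N., Sridharan, K., & Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

Warmuth, M. K. & Jagota, A. K. (1997). Continuous versus discrete-time nonlinear gradient descent: Relative loss bounds and convergence. Unpublished manuscript, as cited by Kivinen and Warmuth (2001).

Yan, Y.-H., Zhao, P., & Zhou, Z.-H. (2024). A simple and optimal approach for universal online learning with gradient variations. *Advances in Neural Information Processing Systems* (vol. 37).
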